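\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ker}{\mathcal{Z}}
\newcommand{\OPW}{\mathrm{OPW}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dim}{Dim}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}

\title[Filter identification from recorded ambient noise]
{Identification of time-frequency filters from recorded ambient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

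\begin{document}

\begin{abstract}
We study the retrieval of a time-varying filter from its responses to $K$ independent realizations of complex Gaussian white noise, when the noise is recorded as well. We show that each recording resolves exactly one unit of spreading measure. On any compact spreading set of measure less than $K$, the symbol of the filter depends on the responses in a local and Lipschitz way, with a random constant that has finite moments of all orders. A single realization of noise thus reaches the Kailath--Bello threshold, known from designed impulse trains. For Hilbert--Schmidt filters and a fixed spreading set $S$ of finite measure, uniqueness holds almost surely if and only if $|S|\leq K$. With exact data the set need not be known: a fixed filter with compact spreading support of measure less than $K$ is almost surely the only such filter that fits the data. Finally, for the Gaussian window and $K\geq2$ exact recordings, we estimate a compact binary mask in $\R^{2d}$ with expected error $\mathcal{O}(K^{-1/(2d)})$ times its perimeter.
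\end{abstract}

\maketitle

\section{Introduction}
A time-varying filter acts on a signal $f:\R^d\to\C$ by superimposing delayed and modulated copies of it. In terms of the time-frequency shifts
\[
\pi(z)f(t)=e^{2\pi i\xi\cdot(t-x/2)}f(t-x),\qquad z=(x,\xi)\in\R^{2d},
\]
the filter is described by its \emph{spreading function} $\eta_H$:
\begin{equation}\label{eq_H}
Hf=\int_{\R^{2d}}\eta_H(z)\,\pi(z)f\ud z .
\end{equation}
Examples are wireless and acoustic channels, and the filters
\begin{equation}\label{eq_Hm}
H_mf=\int_{\R^{2d}}m(w)\,V_gf(w)\,\pi(w)g\ud w,\qquad V_gf(w)=\langle f,\pi(w)g\rangle,
\end{equation}
which apply a \emph{mask} $m$ to the short-time Fourier transform with window $g$.

The classical way to learn a filter is to sound it with a designed signal. Kailath \cite{Ka} and Bello \cite{Be} predicted that this is possible when the support of $\eta_H$ has area less than one. Their prediction was confirmed in \cite{KP,PW06} by means of infinite trains of Dirac impulses adapted to the support. Romero and Speckbacher \cite{RS} considered an input that requires no design: \emph{ambient noise}. They showed that about $\log|\Omega|$ filtered realizations of white noise reveal a large binary mask $m=\chi_\Omega$ up to an error of the order of its perimeter.

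This raises the question of how much one realization of noise can tell about a filter, and whether it tells less than a designed signal. We answer it when the noise is also recorded before it enters the filter, as with a reference microphone or the reference antenna of a passive radar. Each realization turns out to resolve one unit of spreading measure, with no loss of constant or logarithmic factors.

\section{Results}
\subsection{Filter identification with recorded input}
\subsubsection*{Setup}
Write $[(x,\xi),(x',\xi')]=\xi\cdot x'-x\cdot\xi'$. The \emph{Weyl symbol} of \eqref{eq_H} is
\[
\sigma_H(w)=\int_{\R^{2d}}\eta_H(z)e^{2\pi i[z,w]}\ud z .
\]
For compact $S\subset\R^{2d}$, let $\OPW(S)$ consist of the filters for which $\eta_H$ is a distribution supported on $S$. They act on tempered distributions, and their symbols are entire functions. For measurable $S$ with $|S|<\infty$, let $\OPW^2(S)$ consist of the filters with $\eta_H\in L^2(S)$. We call $H$ \emph{smooth} if $\eta_H\in C_c^\infty(\R^{2d})$.

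Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. We measure a tuple $f=(f_1,\dots,f_K)$ of tempered distributions near a point $w\in\R^{2d}$ by
\[
\|f\|_{w,s}:=\max_{1\leq k\leq K}\ \sup_{v\in\R^{2d}}\frac{|V_\varphi f_k(v)|}{(1+|v-w|)^{s}},\qquad s\geq0 .
\]

\subsubsection*{Ambient noise model}
Let $\No=(\No_1,\dots,\No_K)$ consist of $K\geq1$ independent realizations of complex Gaussian white noise on $\R^d$ with variance one. Our first result also allows for a background:
\[
X=\No+Y .
\]
Here $Y=(Y_1,\dots,Y_K)$ is independent of $\No$ and, for some $c_0,C_0>0$,
\begin{equation}\label{eq_Y}
\P\big(\|Y\|_{w,1}>t\big)\leq C_0\,e^{-t^{c_0}},\qquad w\in\R^{2d},\ t>0 .
\end{equation}
The main case is $Y=0$. Bounded deterministic signals and stationary Gaussian noise with bounded power spectrum also satisfy \eqref{eq_Y}. In general, the $Y_k$ need not be Gaussian, stationary, or independent of each other.

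\subsubsection*{Data}
We observe the inputs $X$ and the outputs $HX=(HX_1,\dots,HX_K)$. This differs from \cite{RS}, where only outputs are available.

\subsubsection*{Goal}
We want to determine $H$, and to control $\sigma_H(w)$ by the outputs near $w$.

\subsubsection*{Estimation limits}
A symbol with spectrum in $S$ has $|S|$ degrees of freedom per unit of time-frequency volume, while each output has one. This suggests the restriction $|S|\leq K$. In addition, noise fades: for smooth $H$, the norms $\|H\No_k\|_2$ are all arbitrarily small with positive probability. A stability constant must therefore be random, and what matters is its tail.

\subsubsection*{Performance guarantees}
Our main result gives stability in the whole range $|S|<K$.

\begin{theorem}[Stable identification]\label{th1}
Let $S\subset\R^{2d}$ be compact with $|S|<K$, let $s\geq0$ and $1<\gamma<d+1$, and let $X=\No+Y$ be as above. Then there are random variables $Z(w)$ such that, almost surely,
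\begin{equation}\label{eq_main}
|\sigma_H(w)|\leq Z(w)\cdot\|HX\|_{w,s}\qquad\text{for all }H\in\OPW(S),\ w\in\R^{2d},
\end{equation}
and
\begin{equation}\label{eq_tail}
\P\big(Z(w)>t\big)\leq C\,e^{-(\log t)^\gamma},\qquad t\geq1,\ w\in\R^{2d}.
\end{equation}
The constant $C$ depends only on $d,K,S,s,\gamma,c_0,C_0$. Moreover, almost surely, $\sup_w Z(w)(1+|w|)^{-\varepsilon}<\infty$ for every $\varepsilon>0$.
\end{theorem}

Some comments are in order.

\noindent$\bullet$ The estimate is uniform in $H$, so the filter may depend on the noise. One realization serves all compact sets of measure less than $K$, because each of them lies in a finite union of dyadic cubes of measure less than $K$.

\noindent$\bullet$ By \eqref{eq_tail}, all moments of $Z(w)$ are finite, however close $|S|$ is to $K$.

\noindent$\bullet$ Since $\|f\|_{w,s}\leq\max_k\|f_k\|_2$, the Riesz representation theorem gives functions $f_{k,w}$, depending only on $S$ and $X$, such that
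\[
\sigma_H(w)=\sum_{k=1}^K\langle HX_k,f_{k,w}\rangle,\qquad\sum_{k=1}^K\|f_{k,w}\|_2^2\leq Z(w)^2,
\]
for all smooth $H\in\OPW(S)$. If independent white noise of variance $\varepsilon^2$ is added to the outputs, this formula is an unbiased estimator with mean squared error at most $C\varepsilon^2$, uniformly in $w$ and in such $H$.

The threshold is exact. The next result also covers the critical measure and unbounded sets, for which $H\No$ is defined in Section~\ref{sec_dim}.

\begin{theorem}[Exact threshold]\label{th2}
Let $S\subset\R^{2d}$ be measurable with $|S|<\infty$. If $|S|\leq K$, then $H\mapsto H\No$ is almost surely injective on $\OPW^2(S)$. If $|S|>K$, it is almost surely not injective.
\end{theorem}

For uniqueness, the spreading set does not have to be known. Let $\mathcal U(\lambda)$ be the union of the spaces $\OPW(S)$ over all compact $S$ with $|S|<\lambda$.

\begin{theorem}[Unknown support]\label{th3}\mbox{}
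\begin{enumerate}
\item[(i)] Almost surely, $H\mapsto H\No$ is injective on $\mathcal U(K/2)$. For $\lambda>K/2$ it is almost surely not injective on $\mathcal U(\lambda)$.
\item[(ii)] Let $H$ be a fixed filter with compactly supported spreading distribution. Almost surely, every $H'\in\mathcal U(K)$ with $H'\No=H\No$ is equal to $H$.
\end{enumerate}
\end{theorem}

For $K=1$, part (ii) says that one exact recording decides whether $|\supp\eta_H|<1$ and, if so, determines $H$.

\subsection{Binary masks}
The spreading function of \eqref{eq_Hm} is
\begin{equation}\label{eq_mask}
\eta_{H_m}=\widehat m\cdot V_gg,\qquad\widehat m(z)=\int_{\R^{2d}} m(w)e^{-2\pi i[z,w]}\ud w .
\end{equation}
The previous results therefore apply to bandlimited masks. Compact binary masks are not bandlimited, but a spectral region of measure $K$ corresponds to a resolution $K^{-1/(2d)}$. A separate and more elementary argument shows that this resolution is attained. Write $H_\Omega=H_{\chi_\Omega}$, and let $|\partial\Omega|$ be the $(2d-1)$-dimensional Hausdorff measure of $\partial\Omega$.

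\begin{theorem}\label{th4}
Let $g=\varphi$ and $K\geq2$. There is an estimator $\widetilde\Omega$, computed from the exact data $(\No,H_\Omega\No)$, such that every compact $\Omega\subset\R^{2d}$ satisfies
\[
\E\big\{|\Omega\triangle\widetilde\Omega|\big\}\leq C_d\cdot K^{-1/(2d)}\cdot|\partial\Omega| .
\]
\end{theorem}

The corresponding bound in \cite{RS} is $C|\partial\Omega|$, for large $\Omega$ and $K$ of order at least $\log|\Omega|$. It requires neither the input nor the exact window. With this additional information and a Gaussian window, both size conditions disappear and the boundary layer can be resolved.

\subsection{Related literature and technical overview}
The estimator of \cite{RS} was extended to non-binary masks in \cite{Ha}. In both works the error bounds contain a blurring term that persists as $K\to\infty$.

For $d=K=1$, impulse trains identify $\OPW^2(S)$, with two-sided $L^2$ estimates, when $S$ is compact and $|S|<1$. Such identification is impossible when $S$ is open and $|S|>1$; see \cite{KP,PW06} and \cite[Theorem 2.7]{PW16}. Local versions are given in \cite{KrP}. The threshold $1/2$ for unknown supports is due to Heckel and B\"olcskei \cite{HB} and to Pfander and Walnut \cite{PW16}, for supports that are controlled by a grid matched to the impulse train. In that setting, \cite{HB} also recovers almost all operators with support area less than one. Theorem~\ref{th3} involves no grid, and its part (ii) holds for each fixed filter.

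Random inputs have mostly been studied for finite-dimensional models. Matrix probing \cite{CD} and restricted isometry estimates \cite{KMR} give good conditioning when the measurements exceed the unknowns by logarithmic factors. A zero--one law for identification from one random input is proved in \cite{BHOT}, where small ball estimates for minors are suggested as a route to stability. In our problem there are infinitely many unknowns, and the ratio $K/|S|$ of measurements to unknowns may be arbitrarily close to one.

The main observation is that a failure of stability is never isolated. If $H$ almost annihilates the input, then so does $GH$ for every moderate filter $G$. We use this to turn one almost null filter into almost a positive density of them. A certain local determinant is then extremely small, which is very unlikely.

Several ingredients have earlier sources. Proposition~\ref{prop_train} is a version of the Pfander--Walnut construction for $K$ inputs in $d$ dimensions, and the extremal monomial argument in Lemma~\ref{lem_finite} follows \cite{LPW,Ma}. Lemma~\ref{lem_doub} is a doubling estimate of the kind found in \cite{DF}. The use of concentration operators goes back to Landau \cite{La}. Bounding an average from below by the value at one special point is in the spirit of Herman \cite{He}, and the dimension in Section~\ref{sec_dim} is that of Murray and von Neumann.

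Our results have limitations. The input must be recorded, and the constant in \eqref{eq_tail} is not explicit. We prove no stability at $|S|=K$ or for unknown supports. The estimator in Theorem~\ref{th4} contains a deconvolution that amplifies measurement errors exponentially in $K^{1/d}$.

\subsection{Organization}
Section~\ref{sec_pre} collects tools. Section~\ref{sec_det} contains two deterministic constructions, and Section~\ref{sec_main} the proofs of the theorems.

\section{Preliminaries}\label{sec_pre}
\subsection{Notation}
$B_r(z)$ is an open ball, $B_r=B_r(0)$, and $\D$ is the closed unit disk in $\C$. The Schwartz class is $\Sw$. The constants $c,C>0$, and those implied by $\lesssim$, may change from line to line and may depend on the parameters listed in Theorem~\ref{th1}. They never depend on $H$ or on the large scales $\ell$ and $L$.

\subsection{Spreading functions and symbols}
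We use the following standard facts \cite{Fo,Gr}. The map $V_\varphi$ is an isometry on $L^2$, and $f=\int V_\varphi f(w)\pi(w)\varphi\ud w$ holds weakly for $f\in\Sw'$. We have $V_\varphi\varphi(z)=e^{-\pi|z|^2/2}$ and $\|H\|_\HS=\|\eta_H\|_2=\|\sigma_H\|_2$. Since $\pi(z)\pi(z')=e^{\pi i[z,z']}\pi(z+z')$, the symbol of $\pi(w)^*H\pi(w)$ is $\sigma_H(\cdot+w)$.

If $G$ is smooth and $\eta_H$ has compact support, then $GH$ is smooth, its spreading support lies in $\supp\eta_G+\supp\eta_H$, and
\begin{equation}\label{eq_prod}
\sigma_{GH}(w)=\int\eta_G(z)\,e^{2\pi i[z,w]}\,\sigma_H(w-z/2)\ud z .
\end{equation}
If $\supp\eta_G\subset\overline{B_\varepsilon}$, then
\begin{equation}\label{eq_Gf}
\|Gf\|_{w,s}\leq(1+\varepsilon)^s\,\|\eta_G\|_1\,\|f\|_{w,s}.
\end{equation}
We fix smooth filters $G_\varepsilon$ whose spreading functions are probability densities on $B_\varepsilon$. By \eqref{eq_prod}, $\sigma_{G_\varepsilon H}\to\sigma_H$ pointwise as $\varepsilon\to0$.

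Let $h_\alpha$ be the Hermite functions, with $h_0=\varphi$, and let $\Pi_J$ project onto the span of those with $|\alpha|\leq J$. Then $\|(I-\Pi_J)\pi(z)\varphi\|_2^2=\P(N>J)$, where $N$ is Poisson with mean $\pi|z|^2$. Markov's inequality for $2^N-1$ gives
\begin{equation}\label{eq_herm}
\|(I-\Pi_J)\pi(z)\varphi\|_2^2\leq2^{-J}\big(e^{\pi|z|^2}-1\big).
\end{equation}

\subsection{Gaussian estimates}
The law of $\No$ is invariant under each $\pi(w)$. It is mixing under translations, so an event invariant under all $\pi(w)$ has probability $0$ or $1$. A centered complex Gaussian vector $W$ in a Hilbert space satisfies
\begin{equation}\label{eq_gauss}
\P\big(\|W\|^2>t\,\E\|W\|^2\big)\leq2e^{-t/2}.
\end{equation}
We also need the Carbery--Wright inequality \cite[Theorem 8]{CW}. It states that a nonzero real polynomial $R$ of degree at most $D$, in any number of independent real Gaussian variables, satisfies
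\begin{equation}\label{eq_cw}
\P\big(|R|\leq\varepsilon\,\E|R|\big)\leq CD\,\varepsilon^{1/D},\qquad\varepsilon>0,
\end{equation}
with an absolute constant $C$. We apply it one block of variables at a time.

\begin{lemma}\label{lem_cw}
Let $\zeta_1,\dots,\zeta_m$ be independent finite-dimensional standard complex Gaussian vectors. Let $R\geq0$ be a nonzero polynomial in their real and imaginary parts, of degree at most $2D$ in each $\zeta_j$, where $D\geq1$. Then
\[
\P\big(R\leq e^{-t}\,\E R\big)\leq(CD)^m\,e^{-t/(4D)},\qquad t>0 .
\]
\end{lemma}
\begin{proof}
The polynomials $R_j=\E\{R\,|\,\zeta_1,\dots,\zeta_j\}$ are almost surely positive and obey the same degree bounds. Let $T_j=(R_j/R_{j-1})^{-1/(4D)}$. Conditionally on $\zeta_1,\dots,\zeta_{j-1}$, \eqref{eq_cw} gives $\P(T_j>\tau)\leq CD\tau^{-2}$, so the conditional mean of $T_j$ is at most $CD$. Hence $\E\{(R/\E R)^{-1/(4D)}\}=\E\{T_1\cdots T_m\}\leq(CD)^m$, and Markov's inequality finishes the proof.
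\end{proof}

\subsection{Doubling of entire functions}
\begin{lemma}\label{lem_doub}
Let $A\geq1$ and $\ell\geq2$. Let $\sigma$ be entire on $\C^{2d}$, with $|\sigma(0)|\geq1$ and $|\sigma|\leq e^{A\ell}$ on $6\ell\,\D^{2d}$. Then the points $w\in[-\ell,\ell]^{2d}$ satisfying
\[
|\sigma(w)|\geq e^{-C_dA\ell}\qquad\text{and}\qquad\max_{w+\D^{2d}}|\sigma|\leq\ell^{C_dA}\,|\sigma(w)|
\]
fill at least half of the measure of that cube.
\end{lemma}
\begin{proof}
Let $v\leq0$ be subharmonic near $4\ell\,\D$, with $v(0)>-\infty$. We claim that
\begin{equation}\label{eq_sub}
\frac1{2\ell}\int_{-\ell}^\ell|v(x)|\ud x\lesssim|v(0)|,\qquad
\frac1{2\ell}\int_{-\ell}^\ell\Big(\max_{x+\D}v-v(x)\Big)\ud x\lesssim\frac{\log\ell}{\ell}\,|v(0)| .
\end{equation}
The Riesz decomposition on $4\ell\,\D$ gives
\[
v(x)=-\int_{|a|<3\ell}\Big(\log\frac{4\ell}{|x-a|}+\log\Big|1-\frac{x\bar a}{16\ell^2}\Big|\Big)\ud\mu(a)-h(x),
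\]
where $\mu\geq0$, and $h\geq0$ is harmonic for $|x|<3\ell$. Setting $x=0$ shows that $\mu(\{|a|<3\ell\})+h(0)\lesssim|v(0)|$. By Harnack's inequality, $h+\ell|\nabla h|\lesssim|v(0)|$ on $2\ell\,\D$. On that disk the second logarithm is $\mathcal O(1)$, with gradient $\mathcal O(1/\ell)$. The first logarithm has bounded absolute average on $[-\ell,\ell]$, which proves the first estimate. For the second one, note that
\[
\max_{x+\D}v-v(x)\leq\int_{|a|<3\ell}\log\Big(1+\frac1{|x-a|}\Big)\ud\mu(a)+\frac{C|v(0)|}{\ell},
\]
and that the integrand has average $\mathcal O(\ell^{-1}\log\ell)$ in $x$.

For $0\leq i\leq2d$, let $u_i(w)$ be the maximum of $\log|\sigma|-A\ell$ over $w+\D^i\times\{0\}^{2d-i}$. These functions are plurisubharmonic, and $u_0\leq\dots\leq u_{2d}\leq0$ on $5\ell\,\D^{2d}$. Apply the first estimate in \eqref{eq_sub} to one variable after another. It shows that $|u_0|$, and hence each $|u_i|$, has average $\lesssim A\ell$ over the cube and over each of its sections $\{w_j=0\}$. The second estimate, applied to $u_{i-1}$ in the variable $w_i$, then shows that $u_i-u_{i-1}$ has average $\lesssim A\log\ell$ over the cube. It remains to apply Markov's inequality to $|u_0|$ and to $u_{2d}-u_0$.
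\end{proof}

\section{Impulse trains and multiples of a filter}\label{sec_det}
\subsection{A reference input}
We need one deterministic input with a local reconstruction formula. It serves only as a point of comparison in the proof.

\begin{lemma}\label{lem_finite}
Let $a\geq1$ be an integer, $p>2a$ a prime, and $\omega=e^{2\pi i/p}$. There are $c_1,\dots,c_K:\Z_p\to\C$ with the following property. Suppose that $I\subset\{-a,\dots,a\}\times\Z_p$ has at most $K(p-2a)$ elements, and at most $p-2a$ with any given first coordinate. Then the vectors
\[
\big(c_k(t-j)\,\omega^{lt}\big)_{1\leq k\leq K,\ t\in\Z_p},\qquad(j,l)\in I,
\]
are linearly independent.
\end{lemma}
\begin{proof}
There are finitely many sets $I$, so it suffices to find for each a maximal minor that is a nonzero polynomial in the $c_k(t)$. Order the rows $r=(k_r,t_r)$ with $a\leq t_r<p-a$ according to $k_rp+t_r$, and keep the first $\#I$. Let $I_j=\{l:(j,l)\in I\}$. Laplace expansion writes the resulting minor as
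\[
\sum_{\tau}\pm\prod_rc_{k_r}\big(t_r-\tau(r)\big)\prod_j\det\big(\omega^{lt_r}\big)_{r\in\tau^{-1}(j),\ l\in I_j},
\]
where $\tau$ runs over the maps from the rows to $\{-a,\dots,a\}$ with $\#\tau^{-1}(j)=\#I_j$.

Since $0\leq t_r-\tau(r)<p$, the monomial of $\tau$ determines the integer $\sum_r(k_rp+t_r-\tau(r))^2$. By the rearrangement inequality, only the nondecreasing $\tau$ minimizes this sum, so its monomial occurs once. Each of its fibers consists of at most $p-2a$ consecutive rows, whose values $t_r$ are therefore distinct. Chebotar\"ev's theorem states that every minor of $(\omega^{lt})_{l,t\in\Z_p}$ is nonzero; see \cite{Ta}. Thus this monomial has a nonzero coefficient.
\end{proof}

\begin{prop}\label{prop_train}
Let $S$ be compact with $|S|<K$. There are $u_k\in\Sw'(\R^d)$ with $V_\varphi u_k$ bounded, and $f_{k,w}\in\Sw(\R^d)$, such that
\begin{equation}\label{eq_rec}
\sigma_H(w)=\sum_{k=1}^K\langle Hu_k,f_{k,w}\rangle,\qquad H\in\OPW^2(S),\ w\in\R^{2d},
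\end{equation}
and $|V_\varphi f_{k,w}(v)|\leq C_N(1+|v-w|)^{-N}$ for every $N$.
\end{prop}
\begin{proof}
\emph{Step 1: a fine lattice.} Choose $r\in(0,1)$ and $R_0$ such that $|S+B_{2r}|<K$ and $S+B_r\subset B_{R_0}$. We take, in this order, a small $T>0$, a large integer $b$, and a large prime $p$. Set $a=b^d$, $\kappa=(1,b,\dots,b^{d-1})$ and
\[
\Lambda=T\Z^d\times T^{-1}\big(\Z^d+p^{-1}\Z\kappa\big).
\]
This lattice has covolume $1/p$. Given $y\in[0,1)^d$, the number $t=\sum_i\lfloor by_i\rfloor b^{-i}$ satisfies $t\kappa=y+\mathcal O(1/b)$ modulo $\Z^d$, and $t$ is within $1/p$ of $p^{-1}\Z$. We can thus arrange that the covering radius of $\Lambda$ is less than $r$.

Fix $z_0\in S$, and let $I$ be the set of $(j,\nu)$ with $(Tj,\nu)\in\Lambda$ and $z_0+(Tj,\nu)\in S+B_r$. Comparing volumes of Voronoi cells gives
\[
\#I\leq p\,|S+B_{2r}|\leq K(p-2a).
\]
The same comparison in $\R^d$ shows that at most $C_dR_1^d\,pT^d\leq p-2a$ elements of $I$ share a given $j$, where $R_1=2R_0+1$. Define $l(\nu)\in\Z_p$ by $T\nu\in l(\nu)\kappa/p+\Z^d$. On $I$ we have $|Tj|,|\nu|<2R_0$. If $4R_0T<1$ and $b>4R_0/T$, it follows that $l(\nu)$ determines $\nu$, that $\kappa\cdot j$ determines $j$, and that $|\kappa\cdot j|\leq a$. So $(j,\nu)\mapsto(\kappa\cdot j,l(\nu))$ maps $I$ injectively onto a set as in Lemma~\ref{lem_finite}. The choice of $T,b,p$ does not depend on $z_0$.

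\emph{Step 2: interpolation.} With the weights from Lemma~\ref{lem_finite}, let $u_k=\sum_{n\in\Z^d}c_k(\kappa\cdot n)\delta_{Tn}$. Then $V_\varphi u_k$ is bounded. For $f\in\Sw(\R^d)^K$ set
\[
\Psi f(x,\xi)=e^{\pi ix\cdot\xi}\sum_k\langle\pi(x,\xi)u_k,f_k\rangle
=\sum_{k,n}c_k(\kappa\cdot n)\,e^{2\pi i\xi\cdot(x+Tn)}\,\overline{f_k(x+Tn)} .
\]
Given $F\in C_c^\infty(B_r(z_0))$ and $\alpha_k:\Z_p\to\C$, define Schwartz functions $f_k$ by
\[
\overline{f_k(t)}=T^d\sum_{n'\in\Z^d}\alpha_k(\kappa\cdot n')\,h(t-Tn',t),\qquad h(x,t)=\int F(x,\xi)e^{-2\pi i\xi\cdot t}\ud\xi .
\]
Substitute $n'=n+j$, expand $t\mapsto\sum_kc_k(t)\alpha_k(t+\kappa\cdot j)$ in characters of $\Z_p$, and apply Poisson summation in $n$. The result is
\begin{align*}
\Psi f(x,\xi)&=\sum_{(Tj,\nu)\in\Lambda}\beta(j,\nu)\,e^{2\pi i\nu\cdot x}\,F(x-Tj,\xi-\nu),\\
\beta(j,\nu)&=\frac1p\sum_{k}\sum_{t\in\Z_p}\alpha_k(t)\,c_k(t-\kappa\cdot j)\,\omega^{l(\nu)(t-\kappa\cdot j)} .
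\end{align*}
For $(x,\xi)\in S$, only indices in $I$ contribute. By Lemma~\ref{lem_finite} we can choose the $\alpha_k$ so that $\beta(0,0)=1$ and $\beta=0$ on the rest of $I$. Then $\Psi f=F$ on $S$. A finite partition of unity near $S$ now gives a continuous conjugate-linear map $F\mapsto f$ from $C^\infty(\R^{2d})$ to $\Sw(\R^d)^K$ such that $\Psi f=F$ on $S$.

\emph{Step 3: periodicity.} The choice $F(z)=e^{\pi ix\cdot\xi+2\pi i[z,w]}$ yields \eqref{eq_rec}. As $w$ ranges over a bounded fundamental domain of $\Lambda_0=pT\Z^d\times T^{-1}\Z^d$, the functions $f_{k,w}$ stay bounded in $\Sw$. For $\lambda\in\Lambda_0$ we have $\pi(\lambda)u_k=\epsilon_\lambda u_k$, with a unimodular $\epsilon_\lambda$ independent of $k$. Applying \eqref{eq_rec} to $\pi(\lambda)^*H\pi(\lambda)$ shows that we may take $f_{k,w+\lambda}=\overline{\epsilon_\lambda}\,\pi(\lambda)f_{k,w}$. This gives the decay estimate for all $w$.
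\end{proof}

\subsection{Multiples of a filter}\label{sec_mult}
Let $S\neq\emptyset$, $s$ and $\gamma$ be as in Theorem~\ref{th1}. Choose $\delta\in(0,1/2)$ such that the sets $S_1=S+\overline{B_\delta}$ and $S_2=S+\overline{B_{2\delta}}$ have measure less than $K$. Let $\mathcal K$ be the class of smooth $H\in\OPW(S_1)$ with
\begin{equation}\label{eq_K}
\max_{|v|\leq d}|\sigma_H(v)|\geq1,\qquad|\sigma_H(v)|\leq(1+d+|v|)^{s+1},\quad v\in\R^{2d}.
\end{equation}
Since $\gamma<d+1$, we can fix $\theta$ and $\gamma'$ with
\begin{equation}\label{eq_theta}
\frac{2d}{2d+1}<\theta<1,\qquad\gamma<\gamma'<2d+1-\frac d\theta .
\end{equation}
We show that every $H\in\mathcal K$ has many well localized multiples.

\begin{prop}\label{prop_mult}
There is a constant $C_1$ with the following property. Let $\ell$ be large, and set
\begin{equation}\label{eq_scales}
L=(C_1\ell)^{1/\theta},\qquad q=\big\lceil\ell^{2d}(\log\ell)^{-5d}\big\rceil .
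\end{equation}
For every $H\in\mathcal K$ there is a $q$-dimensional space $\mathcal G$ of smooth filters in $\OPW(\overline{B_\delta})$ such that all $G\in\mathcal G$ satisfy
\begin{equation}\label{eq_mult}
\|\eta_G\|_1\leq e^{C_1\ell}\,\|GH\|_\HS,\qquad
\|\sigma_{GH}\|_{L^2(\R^{2d}\setminus B_L)}\leq e^{-3\ell}\,\|GH\|_\HS .
\end{equation}
\end{prop}
\begin{proof}
Write $\sigma=\sigma_H$. We have $\sigma=\sigma*\psi$, where $\psi$ is the symbol of a fixed smooth filter whose spreading function equals $1$ on $S_1$. The Paley--Wiener estimates for $\psi$ and \eqref{eq_K} give
\begin{equation}\label{eq_pw}
|\sigma(v+iy)|\leq C(1+|v|)^{s+1}e^{C|y|},\qquad v,y\in\R^{2d}.
\end{equation}
Apply Lemma~\ref{lem_doub} around a point of $\overline{B_d}$ where $|\sigma|\geq1$. A maximal $(\log\ell)^2$-separated subset of the resulting set has $\gtrsim\ell^{2d}(\log\ell)^{-4d}$ points. We keep $q$ of them, $w_1,\dots,w_q$. Then $|w_j|\lesssim\ell$ and $|\sigma(w_j)|\geq e^{-C\ell}$, and the entire functions
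\[
a_j(z)=\frac{\sigma(w_j-z/2)}{\sigma(w_j)},\qquad a_j^*(z)=\overline{a_j(\bar z)}
\]
are bounded by $\ell^C$ on $\D^{2d}$.

Fix $\chi\in C_c^\infty(B_\delta)$ with $\chi\geq0$ and $\chi(0)>0$, in a Gevrey class of order $\tau\in(1,1/\theta)$. If $F$ is entire, Cauchy's estimates give $|\partial^\alpha(\chi F)|\leq C^{|\alpha|+1}\alpha!^{\tau}\max_{\D^{2d}}|F|$ on $\R^{2d}$. Repeated integration by parts then yields
\begin{equation}\label{eq_gev}
\Big|\int\chi(z)F(z)e^{2\pi i[z,w]}\ud z\Big|\leq Ce^{-|w|^\theta}\max_{\D^{2d}}|F| .
\end{equation}
For $c\in\C^q$ define $G$ by
\[
\eta_G(z)=\chi(z)\sum_{k=1}^qc_k\,a_k^*(z)\,e^{-2\pi i[z,w_k]} .
\]
By \eqref{eq_prod}, $\sigma_{GH}(w_j)=\sigma(w_j)\,(\Gamma c)_j$, where
\[
\Gamma_{jk}=\int\chi(z)\,a_j(z)\,a_k^*(z)\,e^{2\pi i[z,w_j-w_k]}\ud z .
\]
Since $a_j(0)=1$, Cauchy's estimates show that $|a_j|\geq1/2$ on a ball of radius $\ell^{-C}$ around $0$. Hence $\Gamma_{jj}\geq\ell^{-C}$. For $j\neq k$, \eqref{eq_gev} gives $|\Gamma_{jk}|\leq\ell^Ce^{-(\log\ell)^{2\theta}}$, which decays faster than every power of $\ell$ because $2\theta>1$. Therefore $|\Gamma c|\geq\ell^{-C}|c|$. As $|\sigma_{GH}|\leq|S_2|^{1/2}\|GH\|_\HS$, we obtain a constant $C'$ with
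\[
|c|\leq e^{C'\ell}\,\|GH\|_\HS .
\]
In particular, the filters $G$ form a space of dimension $q$.

Set $C_1=3C'+9$. The first bound in \eqref{eq_mult} follows from $\|\eta_G\|_1\leq\ell^C|c|$. If $|w|\geq L$, then $|w-w_k|\geq|w|/2$ for all $k$. So \eqref{eq_prod}, \eqref{eq_pw} and \eqref{eq_gev} give
\[
|\sigma_{GH}(w)|\leq\ell^C|c|\,(1+|w|)^{s+1}e^{-|w|^\theta/2}.
\]
The $L^2$ norm of the right side outside $B_L$ is at most $|c|e^{-L^\theta/3}=|c|e^{-(C'+3)\ell}$. This proves the second bound.
\end{proof}

\section{Proof of the main results}\label{sec_main}
Until the end of Section~\ref{sec_p1} we keep the notation of Section~\ref{sec_mult}, and $\ell$ is large.

\subsection{Proof strategy}\mbox{}

\noindent$\bullet$ We restrict $H\mapsto HX$ to a space of dimension $\lesssim L^{2d}$ consisting of filters concentrated on $B_L$. Its Gram determinant is, after a small perturbation, a polynomial in the noise. Evaluation at the reference input shows that its mean is at least $\exp(-CL^{2d}\log L)$.

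\noindent$\bullet$ If one $H\in\mathcal K$ almost annihilates $X$, its multiples produce $q$ exponentially small singular values. The determinant then falls below its mean by a factor $e^{-q\ell}$, since $q\ell$ is much larger than $L^{2d}\log L$.

\noindent$\bullet$ The total degree of the determinant is too large for a direct use of \eqref{eq_cw}. However, the noise in a time-frequency cube of side $\sqrt L$ acts with rank $\lesssim L^d$, up to negligible errors. Lemma~\ref{lem_cw} then gives a probability small enough for a union bound over all locations.

\subsection{The local problem}
The quadratic form $H\mapsto\int_{B_L}|\sigma_H|^2$ on $\OPW^2(S_2)$ defines a positive contraction with trace $|S_2||B_L|$. Let $\V$ be spanned by its eigenvectors with eigenvalue at least $1/2$, and let $P_\V$ be the orthogonal projection onto $\V$. Then $n:=\dim\V\lesssim L^{2d}$, and
\begin{align}
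\|H\|_\HS^2&\leq2\int_{B_L}|\sigma_H|^2,&&H\in\V,\label{eq_V1}\\
\|H-P_\V H\|_\HS^2&\leq2\int_{\R^{2d}\setminus B_L}|\sigma_H|^2,&&H\in\OPW^2(S_2).\label{eq_V2}
\end{align}
For $f\in\Sw'(\R^d)^K$ define
\[
A(f):\OPW^2(S_2)\to L^2(B_{2L})^K,\qquad A(f)H=\big(V_\varphi(Hf_k)|_{B_{2L}}\big)_{k=1}^K .
\]
This is an integral operator acting on $\eta_H$, with
\begin{equation}\label{eq_AHS}
\|A(f)\|_\HS^2=\sum_k\int_{B_{2L}}\int_{S_2}|V_\varphi f_k(v-z)|^2\ud z\ud v .
\end{equation}

Let $u$ be the input that Proposition~\ref{prop_train} provides for $S_2$. For $H\in\V$ we have $|V_\varphi(Hu_k)|\lesssim\|H\|_\HS$. Write \eqref{eq_rec} as $\sum_k\int V_\varphi(Hu_k)\overline{V_\varphi f_{k,w}}$ and split the integrals at $\partial B_{2L}$. This gives
\[
|\sigma_H(w)|\lesssim\|A(u)H\|+L^{-d-1}\|H\|_\HS,\qquad w\in B_L .
\]
Inserting this in \eqref{eq_V1} and absorbing the last term, we get
\begin{equation}\label{eq_Au}
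\|A(u)H\|\geq cL^{-d}\,\|H\|_\HS,\qquad H\in\V .
\end{equation}

\begin{prop}\label{prop_sv}
With probability at least $1-e^{-\ell^{\gamma'}}$, we have $\|A(X)\|\leq L^C$, and $A(X)|_\V$ has fewer than $q$ singular values in $[0,e^{-2\ell}]$.
\end{prop}
\begin{proof}
We may assume that $n\geq q$. Call an event \emph{negligible} if its probability is $\lesssim\exp(-L^{d+1}/2)$. By \eqref{eq_Y}, $\|Y\|_{0,1}\leq L^C$ outside a negligible event. We condition on such a value $Y=y$. By \eqref{eq_AHS}, $\|A(y)\|\leq L^C$ and $\E\|A(\No)\|_\HS^2=K|S_2||B_{2L}|$. So \eqref{eq_gauss} gives $\|A(X)\|\leq L^C$ outside a negligible event.

\emph{Step 1: independent blocks of low rank.} Let $e_1,\dots,e_K$ be the standard basis of $\C^K$, and set $\mathbf a_k(w)=A(\pi(w)\varphi\,e_k)|_\V$. Since $V_\varphi$ is an isometry, we may realize $\No_k$ as $\int\pi(w)\varphi\,W_k(\mathrm dw)$, with independent complex white noises $W_k$ on $\R^{2d}$. Then
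\[
A(\No)|_\V=\sum_k\int\mathbf a_k(w)\,W_k(\mathrm dw).
\]
Cover $B_{3L}$ by $m\lesssim L^d$ disjoint cubes $Q_j\subset B_{4L}$ with side $\sqrt L$ and centers $v_j$. Let $\Pi^j=\pi(v_j)\Pi_J\pi(v_j)^*$ with $J=\lceil C_2L\rceil$. For $w\in Q_j$ and $z\in S_2$ we have $|z+w-v_j|^2\lesssim L$. If $C_2$ is a large enough constant, \eqref{eq_herm} therefore implies
\[
\|(I-\Pi^j)H\pi(w)\varphi\|_2\leq e^{-3L}\|H\|_\HS,\qquad H\in\V,\ w\in Q_j .
\]
Define $\mathbf a_k'(w)H=V_\varphi(\Pi^jH\pi(w)\varphi)|_{B_{2L}}\,e_k$ for $w\in Q_j$, and $\mathbf a_k'(w)=0$ outside the cubes. For $|w|\geq3L$, \eqref{eq_AHS} gives $\|\mathbf a_k(w)\|_\HS\leq L^Ce^{-c|w|^2}$. Altogether,
\begin{equation}\label{eq_aa}
\|\mathbf a_k(w)-\mathbf a_k'(w)\|_\HS\leq e^{-2L}(1+|w|)^{-2d-2},\qquad w\in\R^{2d}.
\end{equation}

For $w\in Q_j$, the operators $\mathbf a_k'(w)$ map $\V$ into a fixed space $E_j$ of dimension at most $D:=K\operatorname{rank}\Pi_J\lesssim L^d$. Thus the linear map $F\mapsto\sum_k\int_{Q_j}F_k\,\mathbf a_k'$ on $L^2(Q_j)^K$ has finite rank. Write it as $M_j(\zeta_j)$, where $\zeta_j$ lists the coefficients of $F$ with respect to an orthonormal basis of the orthogonal complement of its kernel. Set
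\[
M(\zeta)=A(y)|_\V+\sum_{j=1}^mM_j(\zeta_j).
\]
The corresponding coefficients $\zeta_1,\dots,\zeta_m$ of $W$ are independent standard complex Gaussian vectors. For these, \eqref{eq_aa} and \eqref{eq_gauss} show that
\begin{equation}\label{eq_AM}
\big\|A(X)|_\V-M(\zeta)\big\|\leq e^{-L}
\end{equation}
outside a negligible event.

Let $H_1,\dots,H_n$ be an orthonormal basis of $\V$, and put
\[
P(\zeta)=M(\zeta)H_1\wedge\dots\wedge M(\zeta)H_n,\qquad R(\zeta)=\|P(\zeta)\|^2=\det\big(M(\zeta)^*M(\zeta)\big).
\]
The vector-valued holomorphic polynomial $P$ has degree at most $n$. Its degree in $\zeta_j$ is at most $D$, because a wedge product of more than $D$ vectors from $E_j$ vanishes.

\emph{Step 2: the mean of $R$.} Let $F_k=V_\varphi(u_k-y_k)$, so that $|F_k(w)|\leq L^C(1+|w|)$. The inversion formula gives $\sum_k\int F_k\,\mathbf a_k=A(u-y)|_\V$. The coefficients $\zeta^0$ of the restrictions of $F$ to the cubes satisfy $|\zeta^0|\leq L^C$, and \eqref{eq_aa} gives
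\[
\big\|M(\zeta^0)-A(u)|_\V\big\|\leq e^{-L}.
\]
By \eqref{eq_Au}, $R(\zeta^0)\geq L^{-Cn}$. The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal for the Gaussian measure, so the Cauchy--Schwarz inequality yields
\[
R(\zeta^0)\leq\E R\cdot\sum_{i=0}^n\frac{|\zeta^0|^{2i}}{i!}\leq L^{Cn}\,\E R .
\]
Hence $\E R\geq L^{-Cn}$.

\emph{Step 3: small values of $R$.} Suppose that none of the negligible events occurs, and that $A(X)|_\V$ has $q$ singular values in $[0,e^{-2\ell}]$. By \eqref{eq_AM}, $M(\zeta)$ has $q$ singular values at most $e^{-\ell}$, and all others are at most $L^C$. By \eqref{eq_theta} and \eqref{eq_scales}, $n\log L\lesssim\ell^{2d/\theta}\log\ell=o(q\ell)$. Therefore
\[
R(\zeta)\leq e^{-2q\ell}L^{Cn}\leq e^{-q\ell}\,\E R .
\]
By Lemma~\ref{lem_cw}, this has probability at most
\[
(CD)^me^{-q\ell/(4D)}\leq\exp\Big(C\ell^{d/\theta}\log\ell-c\,\ell^{2d+1-d/\theta}(\log\ell)^{-5d}\Big).
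\]
By \eqref{eq_theta}, this bound and the negligible probabilities are all $o(e^{-\ell^{\gamma'}})$.
\end{proof}

\begin{prop}\label{prop_local}
For all $t\geq1$,
\[
\P\Big(\inf_{H\in\mathcal K}\|HX\|_{0,s}<1/t\Big)\leq C\,e^{-c(\log t)^{\gamma'}} .
\]
\end{prop}
\begin{proof}
The infimum is measurable, since it can be taken over a countable subset of $\mathcal K$ that is dense in the $C^\infty$ topology of spreading functions. We may assume that $t=e^{(C_1+3)\ell}$ with $\ell$ large. Suppose that the event of Proposition~\ref{prop_sv} occurs and that some $H\in\mathcal K$ satisfies $\|HX\|_{0,s}<1/t$. Take $\mathcal G$ from Proposition~\ref{prop_mult}. For $G\in\mathcal G$ we have $GH\in\OPW^2(S_2)$, and \eqref{eq_Gf} and \eqref{eq_mult} give
\[
\|A(X)(GH)\|\leq L^C\|\eta_G\|_1\|HX\|_{0,s}\leq L^Ce^{-3\ell}\|GH\|_\HS .
\]
By \eqref{eq_V2} and \eqref{eq_mult}, $\|GH-P_\V(GH)\|_\HS\leq2e^{-3\ell}\|GH\|_\HS$. Hence the filters $P_\V(GH)$ form a $q$-dimensional subspace of $\V$. Since $\|A(X)\|\leq L^C$, the norm of $A(X)$ on this subspace is at most $L^Ce^{-3\ell}\leq e^{-2\ell}$. By the min-max principle, this contradicts the event of Proposition~\ref{prop_sv}.
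\end{proof}

\subsection{Proof of Theorem~\ref{th1}}\label{sec_p1}
For $j\in\Z^{2d}$ and $w\in\R^{2d}$ define
\[
Z_j=\Big(\inf_{H\in\mathcal K}\|H\pi(j)^*X\|_{0,s}\Big)^{-1},\qquad
Z(w)=(1+d)^{s+1}\sup_{j\in\Z^{2d}}\frac{Z_j}{1+|j-w|}.
\]
The input $\pi(j)^*X$ satisfies our assumptions with the same constants as $X$. So Proposition~\ref{prop_local} bounds the tails of all $Z_j$ uniformly. Since $\gamma'>1$, we get for $t\geq1$
\[
\P\big(Z(w)>(1+d)^{s+1}t\big)\leq C\sum_je^{-c(\log t)^{\gamma'}-c(\log(1+|j-w|))^{\gamma'}}\leq Ce^{-c(\log t)^{\gamma'}} .
\]
This implies \eqref{eq_tail}, because $\gamma<\gamma'$. By the Borel--Cantelli lemma, almost surely $Z_j=\mathcal O((1+|j|)^\varepsilon)$ for every $\varepsilon\in(0,1)$, which gives the growth bound for $Z(w)$.

Let $H\in\OPW(S_1)$ be smooth and nonzero, and fix $w$. Since $\sigma_H$ is a Schwartz function, $|\sigma_H(v)|(1+|v-w|)^{-s-1}$ attains its maximum at some point $w_*$. Pick $j\in\Z^{2d}$ with $|j-w_*|\leq d$. By maximality,
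\[
|\sigma_H(v+j)|\leq|\sigma_H(w_*)|\,(1+|v+j-w_*|)^{s+1}\leq|\sigma_H(w_*)|\,(1+d+|v|)^{s+1}.
\]
Thus $\pi(j)^*H\pi(j)/\sigma_H(w_*)\in\mathcal K$, and so
\[
|\sigma_H(w_*)|\leq Z_j\|HX\|_{j,s}\leq Z_j(1+|j-w|)^s\|HX\|_{w,s}.
\]
Using maximality once more,
\[
|\sigma_H(w)|\leq\frac{|\sigma_H(w_*)|}{(1+|w_*-w|)^{s+1}}\leq\frac{(1+d)^{s+1}|\sigma_H(w_*)|}{(1+|j-w|)^{s+1}}\leq Z(w)\,\|HX\|_{w,s}.
\]
For general $H\in\OPW(S)$, apply this to $G_\varepsilon H$ with $\varepsilon<\delta$, use \eqref{eq_Gf}, and let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th2}}\label{sec_dim}
Let $|S|<\infty$. For $f\in\Sw(\R^d)^K$ set
\[
\Psi_Sf(z)=\sum_k\overline{\langle\pi(z)\No_k,f_k\rangle},\qquad z\in S .
\]
Since $\E\|\Psi_S(h_\alpha e_k)\|^2_{L^2(S)}=|S|$, these norms almost surely grow at most polynomially in $\alpha$. Then $\Psi_S:\Sw(\R^d)^K\to L^2(S)$ is continuous. The formula $\sum_k\langle H\No_k,f_k\rangle=\langle\eta_H,\Psi_Sf\rangle$ defines $H\No$ for all $H\in\OPW^2(S)$ at once, in agreement with \eqref{eq_H}. The spreading functions of the filters with $H\No=0$ form the closed subspace
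\[
\Ker(S)=(\operatorname{Ran}\Psi_S)^\perp\subset L^2(S).
\]

We consider two kinds of Hilbert spaces, each with unitaries $U_w$ and a finite set of generators. On $L^2(S)$, $U_w$ is multiplication by $e^{-2\pi i[\cdot,w]}$, and the generator is $\chi_S$. On $L^2(\R^d)^K$, $U_w=\pi(w)$, and the generators are $\varphi e_1,\dots,\varphi e_K$. In both cases $\|h\|^2=\sum_e\int|\langle h,U_we\rangle|^2\ud w$, where $e$ runs over the generators.

An operator $\Theta$ between two such spaces, depending measurably on $\No$, is \emph{covariant} if replacing $\No$ by $\pi(w)\No$ turns it into $U_w\Theta U_w^*$. The operator $\Psi_S$ is covariant, and so are the projections and polar factors derived from it below. If $\Theta$ is bounded and covariant, the invariance of the law of $\No$ gives $\E|\langle\Theta e,U_we'\rangle|^2=\E|\langle\Theta U_{-w}e,e'\rangle|^2$. Integrating in $w$ and summing over the generators of both spaces yields
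\begin{equation}\label{eq_mt}
\sum_e\E\|\Theta e\|^2=\sum_{e'}\E\|\Theta^*e'\|^2 .
\end{equation}
For a closed subspace $\mathcal E$ with covariant projection $P_{\mathcal E}$, define $\Dim\mathcal E=\sum_e\E\|P_{\mathcal E}e\|^2$. This quantity is additive on orthogonal sums and does not change when the ambient set $S$ is enlarged. It vanishes only if $\mathcal E=\{0\}$ almost surely. We have $\Dim L^2(S)=|S|$ and $\Dim L^2(\R^d)^K=K$. By \eqref{eq_mt}, the initial and final spaces of a covariant partial isometry have the same dimension.

The following is a more precise version of Theorem~\ref{th2}.

\begin{theorem}\label{th_dim}
If $|S|<\infty$, then $\Dim\Ker(S)=\max\{|S|-K,0\}$. For measurable $E\subset S$,
\begin{equation}\label{eq_rn}
\Dim\Ker(S)=\Dim\Ker(S\setminus E)+\Dim\overline{\chi_E\Ker(S)} .
\end{equation}
\end{theorem}
\begin{proof}
The partial isometry in the polar decomposition of $\chi_EP_{\Ker(S)}$ maps $\Ker(S)\ominus\Ker(S\setminus E)$ onto $\overline{\chi_E\Ker(S)}$. This proves \eqref{eq_rn}.

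If $S'\subset S$ is compact with $|S'|<K$, then $\Ker(S')=\{0\}$ almost surely, by Theorem~\ref{th1}. So \eqref{eq_rn} gives $\Dim\Ker(S)\leq|S\setminus S'|$. Letting $|S'|$ approach $\min\{|S|,K\}$ proves the upper bound.

For each fixed $H\in\OPW^2(S)$ we have $\E\sum_\alpha|\langle H\No_k,h_\alpha\rangle|^2=\|H\|_\HS^2<\infty$. Regard $\Psi_S$ as a densely defined operator on $L^2(\R^d)^K$. Almost surely the domain of its adjoint contains a countable dense subset of $L^2(S)$, so $\Psi_S$ is closable. The polar decomposition of its closure gives a covariant partial isometry from $L^2(\R^d)^K$ onto $\Ker(S)^\perp$. Hence $|S|-\Dim\Ker(S)\leq K$.
\end{proof}

If $|S|\leq K$, it follows that $\Ker(S)=\{0\}$ almost surely. If $|S|>K$, the invariant event $\{\Ker(S)\neq\{0\}\}$ has positive probability, and hence probability one. \qed

\subsection{Proof of Theorem~\ref{th3}}
Let $\mathcal F$ be the countable family of finite unions of closed dyadic cubes with measure less than $K$. Every compact set of measure less than $K$ lies in the interior of a member of $\mathcal F$.

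(i) The difference of two filters in $\mathcal U(K/2)$ belongs to $\OPW(S)$ for some $S\in\mathcal F$. Injectivity thus follows from Theorem~\ref{th1}. If $\lambda>K/2$, take disjoint compact cubes $Q,Q'$ with measures in $(K/2,\lambda)$. By Theorem~\ref{th2} there is almost surely a nonzero $\eta\in\Ker(Q\cup Q')$. The spreading functions $\eta\chi_Q$ and $-\eta\chi_{Q'}$ define distinct filters in $\mathcal U(\lambda)$ with equal outputs.

(ii) First let $H$ be smooth, and fix $S\in\mathcal F$. We claim that almost surely no $H'\in\OPW^2(S)$ other than $H$ satisfies $H'\No=H\No$. Let $E=\{\eta_H\neq0\}\setminus S$. If $|E|=0$, the claim follows from Theorem~\ref{th1}.

Otherwise, let $\mathcal E=\overline{\chi_E\Ker(S\cup E)}$. Theorem~\ref{th_dim} gives
\[
\Dim\mathcal E=\max\{|S|+|E|-K,0\}<|E| .
\]
So the invariant event $\{\mathcal E\neq L^2(E)\}$ has probability one. On this event choose a nonzero $\psi\in L^2(E)\ominus\mathcal E$. The function $w\mapsto\langle U_w(\chi_E\eta_H),\psi\rangle$ is the Fourier transform of the nonzero, compactly supported function $\eta_H\overline\psi$. It is real-analytic and vanishes only on a null set. Hence $U_w(\chi_E\eta_H)\notin\mathcal E$ for almost every $w$. By covariance, $\P(U_w(\chi_E\eta_H)\in\mathcal E)$ does not depend on $w$, and by Fubini's theorem it is zero. But $H'\No=H\No$ implies $\eta_H-\eta_{H'}\in\Ker(S\cup E)$, and thus $\chi_E\eta_H\in\mathcal E$. This proves the claim.

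For general $H$, the claim holds almost surely for all pairs $(G_{1/i}H,S)$ with $i\in\mathbb N$ and $S\in\mathcal F$. Let $H'\in\mathcal U(K)$ satisfy $H'\No=H\No$. There is $S\in\mathcal F$ such that $G_{1/i}H'\in\OPW^2(S)$ for all large $i$. Then $G_{1/i}H'=G_{1/i}H$, and letting $i\to\infty$ gives $H'=H$. \qed

\subsection{Proof of Theorem~\ref{th4}}
Here all constants depend only on $d$, and we may assume that $|\partial\Omega|<\infty$. Let $\Phi(w)=e^{-\pi|w|^2}$. If $\int\psi=1$, then $\|\chi_\Omega*\psi-\chi_\Omega\|_1\leq|\partial\Omega|\int|w||\psi(w)|\ud w$; see \cite[Lemma 3.2]{AGR}. Taking $\psi=\rho^{2d}\Phi(\rho\,\cdot)$ and pairing with $\chi_\Omega$ gives
\begin{equation}\label{eq_per}
\int|\widehat{\chi_\Omega}(z)|^2\big(1-e^{-\pi|z|^2/\rho^2}\big)\ud z\lesssim\frac{|\partial\Omega|}{\rho},\qquad\rho>0 .
\end{equation}
Let $J\geq0$ be the largest integer with $n:=\operatorname{rank}\Pi_J\leq K/2$, so that $J+1\gtrsim K^{1/d}$. For $w\in\R^{2d}$ put $f_w=\pi(w)^*H_\Omega\pi(w)\varphi$. Since $H_\Omega$ is self-adjoint,
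\[
V_\varphi(H_\Omega\No_k)(w)=\sum_{|\alpha|\leq J}\langle h_\alpha,f_w\rangle\,\langle\No_k,\pi(w)h_\alpha\rangle+\langle\No_k,\pi(w)(I-\Pi_J)f_w\rangle .
\]
This is a linear regression with $K$ observations and $n$ coefficients. Its design matrix $\Xi$ is known and has independent standard complex Gaussian entries. The residuals are independent of each other and of $\Xi$, and have variance $\|(I-\Pi_J)f_w\|_2^2$. The coefficient with $\alpha=0$ is $\chi_\Omega*\Phi(w)$. Let $b(w)$ be its least squares estimate. The inverse Wishart mean $\E\{(\Xi^*\Xi)^{-1}\}=(K-n)^{-1}I$ gives
\[
\E|b(w)-\chi_\Omega*\Phi(w)|^2\leq\|(I-\Pi_J)f_w\|_2^2 .
\]
By \eqref{eq_mask}, $f_w=\int\widehat{\chi_\Omega}(z)e^{-\pi|z|^2/2}e^{2\pi i[z,w]}\pi(z)\varphi\ud z$. Plancherel's theorem in $w$, \eqref{eq_herm} and \eqref{eq_per} now yield
\[
\E\|b-\chi_\Omega*\Phi\|_2^2\leq2^{-J}\int|\widehat{\chi_\Omega}(z)|^2\big(1-e^{-\pi|z|^2}\big)\ud z\lesssim2^{-J}|\partial\Omega| .
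\]
Set $\rho=\sqrt{J+1}/4$, define $\mu\in L^2(\R^{2d})$ by $\widehat\mu(z)=\chi_{B_\rho}(z)\,e^{\pi|z|^2}\,\widehat b(z)$, and let
\[
\widetilde\Omega=\{w\in\R^{2d}:\operatorname{Re}\mu(w)\geq1/2\}.
\]
Then $|\Omega\triangle\widetilde\Omega|\leq4\|\mu-\chi_\Omega\|_2^2$. Using \eqref{eq_per} and $\pi/8<\log2$, we conclude that
\[
\E\big\{|\Omega\triangle\widetilde\Omega|\big\}\lesssim e^{2\pi\rho^2}2^{-J}|\partial\Omega|+\int_{|z|\geq\rho}|\widehat{\chi_\Omega}(z)|^2\ud z\lesssim\frac{|\partial\Omega|}{\rho}\lesssim K^{-1/(2d)}|\partial\Omega| .
\]
This completes the proof. \qed

\end{document}
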